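# Classifying every high-dimensional Gaussian mixture: where the noise of SGD finds the features

Claude

*Autonomous unpublished manuscript*

## Abstract

Small two-layer neural networks beat kernel methods on the XOR-like Gaussian mixture, whose two classes have different covariances. In a general mixture the classes can share any number of moments, and the theory of the information exponent then suggests that gradient descent needs a large power of the dimension $D$ in samples. We prove that stochastic gradient descent (SGD) can avoid this barrier. When the read-out has a learning rate of order one, its fluctuations make the first layer perform principal component analysis. After one orthonormalisation and a refit, a network of constant width approaches the Bayes error on *every* mixture of finitely many spherical Gaussians, using $O(D)$ samples. For parity mixtures of any even order $k$ we also analyse online SGD with no modification. We find a sharp threshold in the ratio of weight decay to learning rate: on one side a single neuron learns from $O(D\log D)$ samples, and on the other it is trapped for an exponentially long time. On these mixtures every kernel needs $D^{k-o(1)}$ samples to reduce the mean-squared error.

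## 1 Introduction

A two-layer neural network (2LNN) can adapt its features to the data, while a kernel method cannot. Refinetti, Goldt, Krzakala & Zdeborová (2021) made this difference quantitative for four Gaussians arranged in an XOR pattern. Kernels need about $D^2$ samples on this task. By contrast, their equations for online SGD show a few neurons approaching the oracle error with $O(D)$ samples, given a small initial overlap with the means. The XOR problem has since become a standard test case for feature learning (Ben Arous et al., 2022; Frei et al., 2023; Glasgow, 2023).

Those equations describe any mixture with $O(1)$ clusters, but they do not say which mixtures are learnt from a random start. If the two classes share their first $k-1$ moments, a random neuron has a correlation of order at most $D^{-k/2}$ with the label. For isotropic inputs, online SGD then needs about $D^{k-1}$ samples (Ben Arous et al., 2021; Barzilai & Shamir, 2026), which is little better than a kernel. This raises the question of whether the linear sample complexity is an accident of the case $k=2$.

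### 1.1 Main contributions

We show that it is not. In a mixture the input is drawn conditionally on the label, so the relevant directions are visible in the covariance of the inputs. We prove that supervised SGD extracts them by itself.

(i) For any input distribution with a spectral gap and any balanced labels, SGD from small weights recovers the principal subspace of the inputs (Theorem 1). The effect comes from the fluctuations of the read-out.

(ii) Consequently, a 2LNN of constant width reaches the Bayes error up to $\varepsilon$ on every Gaussian mixture, at every fixed signal-to-noise ratio, from $O(D)$ samples (Theorem 2).

(iii) On parity mixtures we follow online SGD from standard initialisation to convergence, with both layers trained together at constant learning rates. We locate the transition between learning in $O(D\log D)$ steps and failing for $e^{\Omega(D)}$ steps (Theorem 3).

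(iv) These mixtures defeat bounded smooth networks with weight decay under the classical scaling of the learning rates (Proposition 4). They also defeat all kernels (Proposition 5).

### 1.2 A paradigmatic example

Let $u_1,\dots,u_k\in\mathbb R^D$ be orthonormal and let $a>0$. The **parity mixture** is
$$
x=a\sum_{j=1}^k\epsilon_ju_j+z,\qquad y=\prod_{j=1}^k\epsilon_j, \tag{1}
$$
with independent uniform signs $\epsilon_j$ and $z\sim\mathcal N(0,I_D)$. For $k=2$ this is the XOR mixture. The matrix $\Sigma=\mathbb E\,xx^\top$ has eigenvalue $1+a^2$ on the span of the means and $1$ elsewhere.

The mechanism can be seen heuristically on one neuron $v\,g(w\cdot x)$. While $w$ carries no information about the label, gradient flow sends $v$ to zero and learning stops. With a learning rate $\gamma$ of order one, $v$ instead keeps fluctuating, with variance close to $\gamma/2$. The gradient for $w$ contains a term quadratic in $v$, which averages to the force $-\frac\gamma4\nabla_w\mathbb E\,g(w\cdot x)^2$. For $g=\cos$, small $w$ and weight decay $\kappa$, this gives
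$$
\dot w\approx\Big(\frac\gamma2\,\Sigma-\kappa\Big)w. \tag{2}
$$
This is a Hebbian rule, and $k$ does not appear in it. If $2\kappa/\gamma$ lies in the spectral gap of $\Sigma$, the noise directions decay and the signal directions grow until the labels take over.

### 1.3 Further related work

**Gaussian mixture classification.** Ben Arous et al. (2022) proved limit theorems for SGD on the XOR mixture, and Tikhomirov (2026) treats deep networks on two clusters. Daniely & Malach (2020) separate networks from kernels on parities, using a distribution on which the labels already inform the first gradient. We know of no earlier guarantee for SGD with nearly linearly many samples that covers all mixtures, or that covers (1) with $k>2$ and constant $a$.

**Spiked inputs.** Ba et al. (2023) and Mousavi-Hosseini et al. (2023) overcome the information exponent using a covariance spike that grows polynomially with $D$. The latter identify the label-free term $\mathbb E\,g(w\cdot x)^2$, find it repulsive for ReLU, and normalise it away. Bardone & Goldt (2024) accelerate learning through low-order cumulants that differ between the classes. Our spikes have constant size and may be identical in both classes.

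**Beyond the information exponent.** Taking consecutive steps on the same sample creates non-linear transformations of the labels (Dandi et al., 2024; Lee et al., 2024). The closest algorithm to ours is that of Tsiolis et al. (2025). They update the read-out at a large rate, then use the new value and the same sample to update the first layer. Our updates are simultaneous, so their extra term is absent. That small initialisation turns gradient descent into a power method is known (Stöger & Soltanolkotabi, 2021; Zhang et al., 2025), for matrices built from the labels.

**Implicit effects of noise.** The force in (2) is an instance of the implicit regularisation studied by Blanc et al. (2020) and Damian et al. (2021). Maennel et al. (2020) observed that training on random labels aligns weights with principal components, and explained the alignment of eigenspaces by symmetry for Gaussian inputs. Koplow et al. (2025) relate weight decay to Hebbian updates. These works give no sample complexity for recovering the principal subspace.

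## 2 Neural networks for Gaussian mixture classification

### 2.1 Setup

Fix a finitely supported law of $(\xi,y)\in\mathbb R^r\times\{\pm1\}$ with equiprobable labels, such that the values of $\xi$ span $\mathbb R^r$. The corresponding mixture in dimension $D$ is
$$
x=U\xi+z,\qquad z\sim\mathcal N(0,I_D), \tag{3}
$$
where $z$ is independent of $(\xi,y)$ and the unknown $U\in\mathbb R^{D\times r}$ has orthonormal columns. The number, positions, weights and labels of the clusters are otherwise arbitrary. For a predictor $\phi$ we write $\mathsf{pmse}(\phi)=\mathbb E(y-\phi(x))^2$ and $\epsilon_c(\phi)=\mathbb P(y\ne\operatorname{sign}\phi(x))$. Note that $\epsilon_c\le\mathsf{pmse}$.

**Training.** The network is $\phi(x)=\sum_{\ell=1}^Kv_\ell\,g(w_\ell\cdot x)$, and $W$ is the matrix with rows $w_\ell$. Given a sample, let $\Delta=\phi(x)-y$ and update simultaneously
$$
\begin{aligned}
w_\ell&\leftarrow w_\ell-\frac\eta D\big(\Delta\,v_\ell\,g'(w_\ell\cdot x)\,x+\kappa w_\ell\big),\\
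v_\ell&\leftarrow v_\ell-\gamma\big(\Delta\,g(w_\ell\cdot x)+\kappa v_\ell\big).
\end{aligned} \tag{4}
$$
Refinetti et al. take $\gamma=\eta/D$, which makes $v$ deterministic as $D\to\infty$. We keep $\gamma$ independent of $D$.

### 2.2 Learning dynamics with a fast read-out

We assume that $g$ is $C^3$ near the origin and that
$$
g'(0)=0,\qquad g(0)\,g''(0)<0. \tag{5}
$$
Examples are the cosine and the Gaussian bump, as well as GELU and SiLU with a fixed bias at their minimum.

**Theorem 1 (SGD performs PCA).** *Fix $g$ satisfying (5), integers $K\ge r\ge 1$, a rate $0<\gamma\le1/(Kg(0)^2)$, and $L,\Gamma,\delta>0$. There are constants $c,C,b>0$ with the following property. Consider any distribution on $\mathbb R^D\times\{\pm1\}$ such that*
$$
|x|^2\le LD\ \text{ a.s.},\qquad\lambda_1\le L,\qquad\lambda_r-\lambda_{r+1}\ge\Gamma,\qquad|\mathbb Ey|\le c,
$$
*where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma=\mathbb E\,xx^\top$. Start from $v=0$ and independent $w_\ell\sim\mathcal N(0,\sigma_0^2I/D)$, with $0<\sigma_0\le D^{-b}$. Run (4) on independent samples, with $\kappa=0$ and $\eta=c/\log D$, for $T=\lceil CD\log^2D\rceil$ steps.*

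*Then, with probability $1-O(D^{-1/2})$, every unit vector in the top $r$-dimensional eigenspace of $\Sigma$ is within distance $\delta$ of the row space of $W$.*

Nothing is assumed about how the labels depend on the inputs, and they may be random. The proof (App. B) shows that the first layer follows the iteration of Oja (1982), at a speed proportional to the variance of the network's output.

### 2.3 Reaching the Bayes error on every mixture

Theorem 1 applies to the empirical distribution of a training set. We use it as follows.

1. Run SGD as in Theorem 1, sampling with replacement from $N$ training points.
2. Orthonormalise the rows of $W$, obtaining $\hat W\in\mathbb R^{K\times D}$.
3. Form $P$ random features $\psi(F_i\cdot\hat Wx+b_i)$ with standard Gaussian $(F_i,b_i)$. Fit their read-out by averaged projected SGD on $n_0$ fresh samples.

Here $\psi$ is any Lipschitz function that is not affine. The result is a 2LNN of width $P$.

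**Theorem 2 (Every mixture is learnt from linearly many samples).** *Fix a mixture (3), $\varepsilon>0$, and $g,K,\gamma$ as in Theorem 1. The constants of the procedure, including $P$, $n_0$ and $N/D$, can be chosen independently of $D$ and $U$ so that, for all large $D$, with probability at least $1-\varepsilon$,*
$$
\epsilon_c(\phi)\le\epsilon_c^{\rm Bayes}+\varepsilon .
$$
*The same holds with $O(D\log^2D)$ samples if step 1 uses each sample only once.*

The proof is in App. C. The order at which the moments of the two classes first differ affects only the constants.

### 2.4 The impact of learning rate and weight decay

Theorem 2 uses small initial weights and a refit. On parity mixtures we can dispense with both. A sinusoidal neuron is a natural model for a parity (Barak et al., 2022), and the difficulty lies in finding its weights.

**Theorem 3 (Sharp transition for unmodified SGD).** *For every even $k\ge2$ and every $a>0$ there is a number $\Psi_*(k,a)>0$, with $\Psi_*(k,a)\to1$ as $a\to\infty$, such that the following holds.*

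*Train $\phi(x)=v\cos(w\cdot x)$ by (4) on fresh samples from (1), starting from independent $w\sim\mathcal N(0,I/D)$ and $v\sim\mathcal N(0,1)$. Fix $\varepsilon>0$ and the ratio $\chi=2\kappa/\gamma>1$. For every sufficiently small $\gamma>0$, and then every sufficiently small $\eta>0$, there are $c,C>0$ such that for all large $D$:*

*(a) If $\chi<1+a^2$, then at each step $T$ with $CD\log D\le T\le e^{cD}$, with probability at least $1-\varepsilon$,*
$$
\epsilon_c\le\mathsf{pmse}\le1-\Psi_*(k,a)+\varepsilon .
$$

*(b) If $\chi>1+a^2$, then with probability at least $1-\varepsilon$, $\mathsf{pmse}\ge1-\varepsilon$ at all steps up to $e^{cD}$.*

Thus the prediction of Eq. (2) is exact for small learning rates. The constants $\gamma,\eta,\kappa$ do not depend on $D$ or on time. The proof (App. D) derives closed equations for the order parameters, in which the read-out is averaged over its fluctuations.

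If these fluctuations are scaled away, no choice of width or of the other constants helps.

**Proposition 4 (A slow read-out fails).** *Let $g,g',g''$ be bounded, and let the mixture satisfy $\mathbb E\xi=\mathbb E\,y\xi=0$, as (1) does for $k\ge2$. Fix any $K$ and any $\eta,\kappa,\varepsilon>0$. Initialise the neurons independently as in Theorem 3, and run (4) online with $\gamma=\eta/D$. There is $c>0$ such that, for large $D$ and with probability at least $1-\varepsilon$, $\mathsf{pmse}\ge1-\varepsilon$ at all steps up to $e^{cD}$.*

## 3 Random features and kernels on parity mixtures

Fixed features are limited by a dimension count, of the kind used by Kamath et al. (2020). For kernels an extra step is needed, because the training inputs themselves carry information about the means.

**Proposition 5.** *In (1), fix $k$ and $a$ and let the frame $U=(u_1,\dots,u_k)$ be uniformly random.*

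*(a) If $\mathcal V$ is the span of $P$ features chosen independently of $U$, then*
$$
\mathbb E\inf_{\phi\in\mathcal V}\mathsf{pmse}(\phi)\ge1-e^{ka^2/2}\sinh^k(a^2)\,P\Big/\binom Dk .
$$

*(b) Let $\mathsf K$ be any kernel chosen independently of $U$, and let $\mathcal V$ be the span of the functions $\mathsf K(x_i,\cdot)$ over $N\le D^{k-\delta}$ training inputs, with $\delta>0$ fixed. Then $\mathbb E\inf_{\phi\in\mathcal V}\mathsf{pmse}(\phi)\to1$.*

Propositions 4 and 5 are proved in App. E.

## 4 Neural networks vs random features

The table collects our results for the parity mixture of even order $k$.

| Method | Samples needed to reduce the $\mathsf{pmse}$ |
|---|---|
| Any kernel | at least $D^{k-o(1)}$ |
| Online SGD with weight decay and $\gamma=\eta/D$ | $e^{\Omega(D)}$ |
| Online SGD with $2\kappa/\gamma>1+a^2$ | $e^{\Omega(D)}$ |
| Online SGD with $1<2\kappa/\gamma<1+a^2$ | $O(D\log D)$ |
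| Multi-pass SGD and refit | $O(D)$, reaching the Bayes error up to $\varepsilon$ |

The gap between networks and kernels, which is one power of $D$ on the XOR mixture, can therefore be any power of $D$.

Three limitations remain. First, we have not shown that a single unmodified run of SGD reaches the Bayes error on every mixture. When the spikes of $\Sigma$ differ, the first layer in Theorem 1 is badly conditioned, which is why we orthonormalise it. Second, ReLU is not covered, and for it the force of Sec. 1.2 has the opposite sign. Third, our lower bounds concern the mean-squared error rather than the classification error.

## A Summary of notation

| Symbol | Meaning |
|---|---|
| $D$, $N$, $r$ | input dimension, number of samples, dimension spanned by the means |
| $K$, $P$ | number of trained neurons, number of random features |
| $\eta/D$, $\gamma$, $\kappa$ | learning rates of the two layers, weight decay |
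| $t$, $\tau=\eta t/D$ | step, rescaled time |
| $\mathbb E_t$ | expectation given the past before step $t$ |

Matrix norms are operator norms unless indicated.

## B Recovery of the principal subspace

We prove Theorem 1. We may assume that $\Gamma,\delta\le1\le L$ and that $D$ is large.

### B.1 The linearised dynamics

Write $g_0=g(0)$ and $g_2=g''(0)$, and set
$$
\beta=\gamma Kg_0^2\in(0,1],\qquad\nu=\frac{\beta}{2-\beta},\qquad\omega=\frac{\eta\,|g_2|}{DK|g_0|}.
$$
Replace $g(h)$ by $g_0$ and $g'(h)$ by $g_2h$ in (4). All read-out weights then equal $s_t/(Kg_0)$, where the output $s_t\in[-1,1]$ satisfies
$$
s_{t+1}=(1-\beta)s_t+\beta y_t,\qquad s_0=0. \tag{B.1}
$$
Since $g_0g_2<0$, the first layer at step $t$ is $W_0\mathcal P_{0,t}$, where
$$
\mathcal P_{t,t'}=\prod_{t\le i<t'}\big(I+\omega\,s_i(s_i-y_i)\,x_ix_i^\top\big),
$$
with factors ordered from left to right. These products are independent of $W_0$.

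**Lemma B.1.** *Fix $\zeta\in(0,1)$. Let $h>0$, and then $c$, be small enough, and put $n=\lceil h/(\omega\nu)\rceil$. For each $t$, with probability $1-O(D^{-2})$,*
$$
\|\mathcal P_{t,t+n}-I-h\Sigma\|\le\zeta h,\qquad\max_{j\le n}\|\mathcal P_{t,t+j}-I\|\le6Lh/\nu .
$$

*Proof.* Shift time so that $t=0$, keeping only $|s_0|\le1$, and write $\mathcal P_j=\mathcal P_{0,j}$. Let $\Sigma_y=\mathbb E\,yxx^\top$, so that $\|\Sigma_y\|\le L$. Then
$$
\mathcal P_j-I=\omega\sum_{i<j}\mathcal P_i\,(s_i^2\Sigma-s_i\Sigma_y)+\mathcal M_j, \tag{B.2}
$$
where $\mathcal M$ is a martingale. Stop it when $\|\mathcal P_j\|$ first exceeds $2$. Its increments have norm at most $R=8L\omega D$. Both of its predictable quadratic variations have norm at most $\sigma^2=16L^2n\omega^2D$. The matrix Freedman inequality (Tropp, 2011, Cor. 1.3) states that
$$
\mathbb P\Big(\max_{j\le n}\|\mathcal M_j\|\ge u\Big)\le2D\exp\Big(-\frac{u^2}{2\sigma^2+2Ru/3}\Big).
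$$
Here $R$ and $\sigma^2$ are $O(c/\log D)$. For small $c$, we therefore have $\max_j\|\mathcal M_j\|\le\zeta h/4$ with probability at least $1-D^{-2}$.

On this event (B.2) has norm at most $4Ln\omega+\zeta h/4\le6Lh/\nu$. For small $h$ the stopping never occurs, which proves the second bound. Replacing $\mathcal P_i$ by $I$ in the sum then changes it by $O(L^2h^2/\nu^2)$, which is at most $\zeta h/4$ for small $h$.

Summing (B.1) and its square gives
$$
\sum_{i<n}s_i=\sum_{i<n}y_i+O(1),\qquad
\sum_{i<n}s_i^2=n\nu+\frac{2(1-\beta)}{2-\beta}\sum_{i<n}s_iy_i+O(1).
$$
By Azuma's inequality, $|\sum y_i|$ and $|\sum s_iy_i|$ are at most $2cn$ with probability $1-O(D^{-2})$. For small $c$, the matrix $\omega\sum_{i<n}(s_i^2\Sigma-s_i\Sigma_y)$ is thus within $\zeta h/2$ of $h\Sigma$. ∎

### B.2 Alignment of the row space

Take $\delta'=\delta/4$ and $\zeta=\delta'\Gamma/8$, and require $6Lh/\nu\le\delta'$. Split the $T$ steps into $J=\lfloor T/n\rfloor$ blocks and a remainder. The ratio $J/\log D$ tends to a constant proportional to $C$. We work on the event that Lemma B.1 holds for every block, including the remainder.

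Let $\mathcal E$ be the top eigenspace of dimension $r$, and write $u=u_\parallel+u_\perp$ along $\mathcal E\oplus\mathcal E^\perp$. The transpose $\mathcal B_j$ of the $j$th block product is invertible and satisfies
$$
\begin{aligned}
|(\mathcal B_ju)_\parallel|&\ge(1+h\lambda_r)|u_\parallel|-\zeta h|u|,\\
|(\mathcal B_ju)_\perp|&\le(1+h\lambda_{r+1})|u_\perp|+\zeta h|u|.
\end{aligned} \tag{B.3}
$$
Set $\Lambda_+=1+h\lambda_r-2\zeta h$ and $\Lambda_-=1+h\lambda_{r+1}+2\zeta h$, so that $\Lambda_+\ge\Lambda_-+h\Gamma/2$. For $d\in\{\delta',1\}$ we have $2\zeta(1+d)\le d\Gamma$. Hence, by (B.3), each $\mathcal B_j$ preserves the cone $\mathcal C_d=\{|u_\perp|\le d|u_\parallel|\}$, and on this cone it multiplies $|u_\parallel|$ by at least $\Lambda_+$.

Let $\mathcal B=\mathcal B_J\cdots\mathcal B_1$ and $\mathcal E'=\mathcal B^{-1}\mathcal E^\perp$. A non-zero $f\in\mathcal E'$ has no iterate in $\mathcal C_1$. Therefore $\mathbb R^D=\mathcal E\oplus\mathcal E'$, and (B.3) gives $|\mathcal Bf|\le\Lambda_-^J|f|$.

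Let $\pi$ be the projection onto $\mathcal E$ along $\mathcal E'$. It is independent of $W_0$, and $\pi\pi^\top\succeq I$ on $\mathcal E$. The columns of $\pi W_0^\top$ are thus independent Gaussian vectors in $\mathcal E$ with covariance at least $\sigma_0^2I/D$. With probability $1-O(D^{-1/2})$, the $r$th singular value of $\pi W_0^\top$ is at least $\sigma_0/D$, and $\|W_0\|\le2\sigma_0$.

Now fix a unit vector $u\in\mathcal E$. The map $e\mapsto(\mathcal Be)_\parallel$ is a bijection of $\mathcal E$, so there is $e\in\mathcal E$ with $(\mathcal Be)_\parallel=u$. It satisfies $|e|\le\Lambda_+^{-J}\le1$ and $|\mathcal Be-u|\le\delta'$.

Choose $\mathbf c\in\mathbb R^K$ with $\pi W_0^\top\mathbf c=e$ and $|\mathbf c|\le D|e|/\sigma_0$. The vector $f=W_0^\top\mathbf c-e$ lies in $\mathcal E'$ and has norm at most $3D|e|$. Hence $|\mathcal Bf|\le3D(\Lambda_-/\Lambda_+)^J\le1/D$ when $C$ is large. The product over the remainder is within $\delta'$ of the identity, so
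$$
|(W_0\mathcal P_{0,T})^\top\mathbf c-u|\le3\delta'+1/D,\qquad|\mathbf c|\le D/\sigma_0. \tag{B.4}
$$

### B.3 The non-linear terms

Every initial segment of a block product, and its inverse, has norm at most $2$. There is therefore a constant $b_0$ with $\|\mathcal P_{t,t'}\|\le D^{b_0}$ for all $t\le t'\le T$. Take $b=3b_0+5$ and $\varrho=3\sigma_0D^{b_0}$.

Suppose that the true iterates satisfy $\|W_i\|\le\varrho$ for $i<t$. At these steps
$$
g(w_\ell\cdot x)=g_0+O(D\varrho^2),\qquad g'(w_\ell\cdot x)=g_2\,w_\ell\cdot x+O(D\varrho^2).
$$
With $\mathbf g=g(Wx)$, the read-out update is $v\mapsto(I-\gamma\mathbf g\mathbf g^\top)v+\gamma y\mathbf g$. It is non-expansive because $\gamma|\mathbf g|^2\le2$. Hence $v$ stays within $O(TD\varrho^2)$ of its linearised value.

Each update of $W$ therefore differs from multiplication by $\mathcal P_{i,i+1}$ by a matrix of norm $O(TD\varrho^3+\sqrt D\varrho^2)\le D\varrho^2$. Propagating these errors,
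$$
\|W_t-W_0\mathcal P_{0,t}\|\le TD^{b_0+1}\varrho^2\le\sigma_0D^{-2}.
$$
This gives $\|W_t\|\le\varrho$, so the bound holds up to $T$ by induction. Together with (B.4), it yields $|W_T^\top\mathbf c-u|\le3\delta'+2/D\le\delta$. ∎

## C Final test error on a general mixture

We prove Theorem 2.

**Recovering the means.** The top $r$-dimensional eigenspace of $\Sigma=I+U\,\mathbb E[\xi\xi^\top]U^\top$ is the range of $U$, and its gap does not depend on $D$. Let $N/D\ge1$ be constant. With probability $1-o(1)$ the training set has three properties:

- $\max_i|x_i|^2\le2D$.
- The mean label is $o(1)$.
- The empirical second moment satisfies $\|\hat\Sigma-\Sigma\|=O(\sqrt{D/N})$, by covariance estimation for sub-Gaussian vectors (Vershynin, 2018, Sec. 4.7).

For $N/D$ large, Theorem 1 applies to the empirical distribution. Together with the Davis–Kahan theorem it shows that, for any prescribed $\delta>0$, we can arrange
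$$
\|(I-\hat W^\top\hat W)U\|\le\delta \tag{C.1}
$$
with probability $1-o(1)$.

For the one-pass version, apply Theorem 1 to the mixture conditioned on $|x|^2\le2D$. The conditioning changes $\Sigma$, $\mathbb Ey$ and the law of the $T$ samples by $o(1)$.

**Approximation.** The regression function $f^*=\mathbb E[y\mid x]$ is a fixed bounded function of $U^\top x$, whose law does not depend on $D$. Networks with a bounded non-constant activation are dense in $L^2$ of any finite measure on $\mathbb R^r$ (Hornik, 1991, Thm. 1). Since $\psi$ is Lipschitz and not affine, $\psi(\cdot+s)-\psi(\cdot)$ is such an activation for some $s$. There is therefore a finite sum
$$
f=\sum_jc_j\,\psi(a_j\cdot U^\top x+a_j'),\qquad\|f-f^*\|_{L^2}\le\varepsilon/4,
$$
whose parameters do not depend on $D$.

Put $F_j^*=\hat WUa_j$, so that $|F_j^*|\le|a_j|$. By (C.1),
$$
\|F_j^*\cdot\hat Wx-a_j\cdot U^\top x\|_{L^2}\le\delta\,|a_j|\,\|\Sigma\|^{1/2}.
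$$
For $P$ large, with probability at least $1-\varepsilon/5$, there are distinct random features whose parameters lie within $\delta$ of the points $(F_j^*,a_j')$. If $\delta$ is small, a read-out of norm $R_0=|(c_j)_j|$ then approximates $f^*$ within $\varepsilon/2$ in $L^2$.

**Fitting the read-out.** With probability at least $1-\varepsilon/5$, all $|(F_i,b_i)|$ are below a constant. On the ball of radius $R_0$, the stochastic gradient of the $\mathsf{pmse}$ then has second moment at most $G^2$, with $G$ independent of $D$.

For a convex objective, averaged projected SGD started at $0$ with step $R_0/(G\sqrt{n_0})$ has expected suboptimality at most $R_0G/\sqrt{n_0}$ on this ball (Nemirovski et al., 2009). Moreover, $\mathsf{pmse}(\phi)-\mathsf{pmse}(f^*)=\|\phi-f^*\|_{L^2}^2$. For $n_0$ large, Markov's inequality gives $\|\phi-f^*\|_{L^2}\le\varepsilon$ with probability at least $1-\varepsilon/5$. Finally,
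$$
\epsilon_c(\phi)-\epsilon_c^{\rm Bayes}=\mathbb E\big[|f^*|\,\mathbf 1\{\operatorname{sign}\phi\ne\operatorname{sign}f^*\}\big]\le\mathbb E|\phi-f^*|\le\varepsilon.\qquad∎
$$

## D Dynamical equations for the parity mixture

We prove Theorem 3.

### D.1 Statics

The order parameters are $Z=(m,p)$, where $m_j=u_j\cdot w$ and $p=|w|^2-|m|^2$. Write
$$
q=|w|^2,\qquad\theta_j=a|m_j|,\qquad\Pi=\prod_j\cos2\theta_j,\qquad\Pi_j=\prod_{l\ne j}\cos2\theta_l .
$$
With $h=w\cdot x$, the characteristic function of (1) gives
$$
A:=\mathbb E\cos^2h=\frac{1+e^{-2q}\Pi}2,\qquad
B:=\mathbb E\,y\cos h=(-1)^{k/2}e^{-q/2}\prod_j\sin(am_j).
$$
Since $\Pi\to1$ as $q\to0$, we have $A\ge A_0>0$ everywhere, for a constant $A_0$. Setting $\Psi=B^2/A$,
$$
\mathsf{pmse}=1-\Psi+A\,(v-B/A)^2. \tag{D.1}
$$
Let $\mathcal O=\{0<\theta_j<\pi\text{ for all }j\}$. The function $\Psi$ is positive on $\mathcal O$, and it vanishes on the boundary of $\mathcal O$ and as $p\to\infty$. Define $\Psi_*$ as the infimum of $\Psi$ over the points of $\mathcal O$ where $\nabla_w\Psi=0$.

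**Lemma D.1.** *We have $\Psi_*>0$, and $\Psi_*\to1$ as $a\to\infty$.*

*Proof.* On $\mathcal O$,
$$
\partial_p\log\Psi=-\frac{1-e^{-2q}\Pi}{1+e^{-2q}\Pi}<0,
$$
so critical points have $p=0$. Differentiating in $\theta_j$, with $q=|\theta|^2/a^2$, gives
$$
(1+e^{-2q}\Pi_j)\cot\theta_j=\frac{\theta_j}{a^2}\,(1-e^{-2q}\Pi). \tag{D.2}
$$
In particular $\theta_j<\pi/2$. If $\Pi_j<0$, then some $\theta_l>\pi/4$, and so $2q>1/a^2$. In every case (D.2) implies
$$
\theta_j\tan\theta_j\ge\frac{a^2}2\big(1-e^{-1/a^2}\big).
$$
The angles are thus bounded away from zero, uniformly for $a\ge1$, and $\Psi_*>0$.

Consider a convergent sequence of critical angles with $a\to\infty$. Then $q\to0$, and in the limit $(1+\Pi_j)\cot\theta_j=0$ for all $j$. If some $\theta_j\ne\pi/2$, then $\Pi_j=-1$, which forces all other angles to equal $\pi/2$. So all angles except possibly one, say $\theta_j$, equal $\pi/2$. Since $k$ is even, $\Psi\to2\sin^2\theta_j/(1-\cos2\theta_j)=1$. ∎

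### D.2 Averaging over the read-out

Assume $\gamma(1+\kappa)\le1$. The update of $v$ is
$$
v'=\alpha v+\gamma y\cos h,\qquad\alpha=1-\gamma(\cos^2h+\kappa)\in[0,1-\gamma\kappa].
$$
It preserves the bound $|v|\le1/\kappa$. For frozen $w$, define
$$
\bar v=\frac B{A+\kappa},\qquad\mathsf n=\gamma\big[(y-\bar v\cos h)\cos h-\kappa\bar v\big],\qquad S=\frac{\mathbb E\,\mathsf n^2}{1-\mathbb E\alpha^2}.
$$
Then $v'-\bar v=\alpha(v-\bar v)+\mathsf n$ and $\mathbb E\,\mathsf n=0$. Hence $\bar v$ and $S$ are the stationary mean and variance of $v$.

The mean update of $w$ is $\frac\eta D(v\nabla B-\frac12v^2\nabla A-\kappa w)$. Averaging over $v$ gives the vector field
$$
\frac12\nabla\frac{B^2}{A+\kappa}-\frac S2\nabla A-\kappa w. \tag{D.3}
$$
Put
$$
R=\bar v^2(A+\kappa),\qquad H=(\bar v^2+S)e^{-2q}\Pi,\qquad\lambda_\perp=H-R-\kappa .
$$
In terms of the order parameters, (D.3) becomes
$$
\dot m_j=m_j\Big[\lambda_\perp+a^2R\,\frac{\cot\theta_j}{\theta_j}+a^2H\,\frac{\tan2\theta_j}{2\theta_j}\Big],\qquad\dot p=2\lambda_\perp p+f(\tau). \tag{D.4}
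$$
We have added a forcing $f$ to account for the square of the SGD step. The singularities in (D.4) are removable. All the expectations above are built from trigonometric polynomials in $m$ and powers of $e^{-q/2}$, and the denominators are bounded below. The field is therefore globally Lipschitz on $\{p\ge0\}$.

A *window* consists of $\lceil D/\eta\rceil$ consecutive steps.

**Lemma D.2.** *Fix $\gamma,\kappa,Q$. There are $c,C>0$, independent of $\eta\le1$ and of $D$, with the following property. Start a window from any state with $q\le Q$ and $|v|\le1/\kappa$, and stop as soon as $q>Q$. There is a random forcing $f$ with values in $[0,C\eta]$ such that the solution $\bar Z$ of (D.4) with the same initial value satisfies*
$$
\mathbb P\big(\max|Z-\bar Z|>u\sqrt{\eta/D}\big)\le Ce^{-cu^2},\qquad0\le u\le\sqrt{D/\eta}.
$$

*Proof.* We use the Poisson equation method of Benveniste et al. (1990). Write $Z_{t+1}-Z_t=\frac\eta DX_t$. Before stopping, $X_t$ has conditional sub-exponential norm at most $C$, and
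$$
\mathbb E_tX_t=\mathcal F(v_t,Z_t)+(0,f_t).
$$
Here $\mathcal F$ comes from the mean update of $w$. The term $f_t=\frac D\eta\mathbb E_t|w^\perp_{t+1}-w^\perp_t|^2$ lies in $[0,C\eta]$, where $w^\perp$ is the part of $w$ orthogonal to the means.

Let $\bar{\mathcal F}(Z)$ be the unforced field (D.4). As a function of $v$, the difference $\mathcal F-\bar{\mathcal F}$ lies in the span of $\varphi_1=v-\bar v$ and $\varphi_2=(v-\bar v)^2-S$. The transition operator $\mathcal T$ of the frozen chain acts by
$$
\mathcal T\varphi_1=(\mathbb E\alpha)\,\varphi_1,\qquad\mathcal T\varphi_2=(\mathbb E\alpha^2)\,\varphi_2+2\,\mathbb E[\alpha\mathsf n]\,\varphi_1 .
$$
Both diagonal entries are at most $1-\gamma\kappa$. Hence the equation $G-\mathcal TG=\mathcal F-\bar{\mathcal F}$ has a solution $G(v,Z)$ that is bounded and Lipschitz on $|v|\le1/\kappa$. Then
$$
\begin{aligned}
(\mathcal F-\bar{\mathcal F})(v_t,Z_t)={}&\big[G(v_t,Z_t)-G(v_{t+1},Z_{t+1})\big]+\big[G(v_{t+1},Z_{t+1})-G(v_{t+1},Z_t)\big]\\
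&+\big[G(v_{t+1},Z_t)-\mathbb E_tG(v_{t+1},Z_t)\big].
\end{aligned}
$$
The first bracket telescopes, the second is at most $C\eta|X_t|/D$, and the third is a bounded martingale difference. Consequently
$$
Z_t=Z_0+\frac\eta D\sum_{i<t}\big(\bar{\mathcal F}(Z_i)+(0,f_i)\big)+\mathcal M_t+O(\eta/D),
$$
where the martingale $\mathcal M$ has increments of conditional sub-exponential norm $O(\eta/D)$. Bernstein's maximal inequality and Grönwall's lemma finish the proof. ∎

### D.3 Solving the equations

Restart $\bar Z$ from $Z$ at the beginning of each window $i=0,1,\dots$. Let
$$
e_i=\min\{(1+i)\,\eta^{1/4}D^{-1/2},\ e_*\},
$$
where the small constant $e_*$ is chosen after $\gamma$, and $\eta$ is chosen last.

By Lemma D.2 and a union bound, with probability at least $1-\varepsilon/3$ we have $|Z-\bar Z|\le e_i$ in every window $i\le e^{c'D}$, for some $c'>0$. On this event, $\bar Z$ solves (D.4) with jumps of size at most $e_i$ between windows. We show below that $\bar Z$ stays in a fixed compact set. Taking $Q$ large enough, the stopping in the lemma never occurs.

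For small $\delta$ and $\gamma$, with probability at least $1-\varepsilon/3$ the initial state satisfies
$$
\delta\le\sqrt D\,|m_j|\le1/\delta\ \text{ for all }j,\qquad p\le3/2,\qquad|v|\le1/\kappa .
$$
We work on both events, and write $\theta_+=\max_j\theta_j$ and $\theta_-=\min_j\theta_j$.

**Decay of the noise directions.** Let $\mathcal R=\{\theta_+\le\rho,\ p\le2\}$ with $\rho$ small. On $\mathcal R$ we have $A\ge1/2$ and $|\bar v|\le2\rho^k$. Therefore
$$
S=\tfrac\gamma2\big(1+O(\rho+\gamma)\big),
$$
with constants depending only on $k,a,\chi$. Since $e^{-2q}\Pi=2A-1\le A\le1$, we obtain
$$
\lambda_\perp\le S-\kappa\le-(\chi-1)\gamma/4
$$
for small $\rho$ and $\gamma$. Thus, for small $e_*$ and $\eta$, the path cannot leave $\mathcal R$ through $p=2$. As long as it stays in $\mathcal R$, it satisfies $p\le\rho$ from some window $i_0$ on, with $i_0$ independent of $\eta$ and $D$.

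**The trap, $\chi>1+a^2$.** On $\mathcal R$ we have $R\cot\theta_j/\theta_j=O(\rho^{2k-2})$. The bracket in (D.4) is therefore at most
$$
\tfrac\gamma2\big(1+a^2-\chi+O(\gamma)\big)+O(\rho).
$$
This is negative if $\gamma$, and then $\rho$, is small. Every $|m_j|$ then contracts by a fixed factor in each window. For small $e_*$, both $\bar Z$ and $Z$ remain in $\mathcal R$. By (D.1), $\mathsf{pmse}\ge1-2\rho^{2k}\ge1-\varepsilon$. This proves part (b).

**Escape, $\chi<1+a^2$.** Now we choose $\rho$ *independently of* $\gamma$. Let $c_0=(1+a^2-\chi)/2$. For small $\rho$ we have $a^2\cot\theta_j/\theta_j\ge1$ on $\mathcal R$, so the terms in $R$ contribute non-negatively to (D.4). On $\mathcal R\cap\{p\le\rho\}$ we also have $H\ge\frac\gamma2(1-O(\rho+\gamma))$. Hence, on this set,
$$
\dot\theta_j/\theta_j\ge(1+a^2)H-\kappa\ge c_0H\ge c_0\gamma/4. \tag{D.5}
$$
The function $\cot\theta/\theta$ is decreasing, and $1\le\tan(2\theta)/(2\theta)\le1+2\theta^2$ for small $\theta$. On the same set, therefore,
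$$
\frac{d}{d\tau}\log\frac{\theta_+}{\theta_-}\le2a^2H\theta_+^2\le\frac{a^2}{c_0}\,\frac{d}{d\tau}\theta_+^2 . \tag{D.6}
$$
We require $a^2\rho^2/c_0\le1/2$.

During the first $i_0$ windows, the rates $\dot\theta_j/\theta_j$ are bounded and $\theta_+=O(D^{-1/2})$. The first inequality in (D.6) holds on all of $\mathcal R$. So in this period the flow increases $\log(\theta_+/\theta_-)$ by $O(1/D)$.

We claim that, while $\bar Z$ stays in $\mathcal R$, in window $i$
$$
|m_j|\ge c_1D^{-1/2}e^{c_0\gamma i/4},
$$
with $c_1>0$ independent of $\eta$ and $D$. Without the jumps this follows from (D.5), and we take $c_1$ to be half the constant obtained in that way. If the claim holds up to window $i$, the relative changes caused by the jumps so far sum to at most
$$
c_1^{-1}\eta^{1/4}\sum_{l\ge0}(1+l)e^{-c_0\gamma l/4}=O(\eta^{1/4}).
$$
For small $\eta$ they cost less than a factor $2$, which closes the induction.

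It follows that $\theta_+$ reaches $\rho$ within $O(\log D)$ windows. The jumps in these windows have total size $o(1)$, and they add $O(\eta^{1/4})$ to $\log(\theta_+/\theta_-)$. By (D.6), the flow adds at most $1/2+o(1)$. At the exit from $\mathcal R$ we therefore have
$$
\rho\delta^2/4\le\theta_j\le2\rho\ \text{ for all }j,\qquad p\le2 .
$$
At this point $\Psi\ge B^2\ge2\psi_0$, for a constant $\psi_0>0$ that does not depend on $\gamma$, $\eta$ or $D$.

**Supervised phase.** We may assume $\varepsilon<\Psi_*$ and $\psi_0\le\Psi_*/4$. The set $\mathcal S=\{Z\in\mathcal O:\Psi\ge\psi_0\}$ is compact. Since $A\ge A_0$, we have $\bar v=O(1)$ and $S=O(\gamma)$. By (D.3), on $\mathcal S$,
$$
\dot\Psi=\tfrac12|\nabla_w\Psi|^2+O(\gamma)+O(f).
$$
The quantity $|\nabla_w\Psi|^2=|\partial_m\Psi|^2+4p(\partial_p\Psi)^2$ is continuous in $Z$. By the definition of $\Psi_*$, it is bounded below on $\mathcal S\cap\{\Psi\le\Psi_*-\varepsilon/4\}$.

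For small $\gamma$ and $\eta$, $\Psi$ therefore increases at a fixed positive rate on this set. For small $e_*$, the jumps do not offset the increase. After a bounded number of further windows we have $\Psi(Z)\ge\Psi_*-\varepsilon/2$, and this persists up to window $e^{c'D}$.

**The read-out.** We have $\mathbb E\alpha^2\le1-\gamma A_0$. Also $\mathbb E[\alpha\mathsf n]=\mathbb E[(\alpha-1)\mathsf n]$ and $\mathbb E\,\mathsf n^2$ are both $O(\gamma^2)$. While $q\le Q$, one step changes $\bar v$ by $O(1/D)$ in mean absolute value. Hence
$$
\mathbb E_t(v_{t+1}-\bar v_{t+1})^2\le(1-\gamma A_0/2)(v_t-\bar v_t)^2+O(\gamma^2)+O(1/D).
$$
Iterating, the second moment of $v_T-\bar v_T$ on our events is $O(\gamma)+o(1)$. Moreover $\bar v-B/A=O(\gamma)$. For small $\gamma$, Markov's inequality shows that the last term of (D.1) is at most $\varepsilon/2$, outside an event of probability $\varepsilon/3$. This proves part (a). ∎

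## E Lower bounds

### E.1 A slow read-out

We prove Proposition 4. For large $D$, the update preserves the bound $|v|\le\max\{|v_0|,\sqrt K\|g\|_\infty/\kappa\}$. With probability at least $1-\varepsilon/2$, we may thus assume that $|v|$ stays below a constant.

Let $X=|v|^2$ and $Y=\|WU\|_F^2$. Write $Wx=WU\,U^\top x+h^\perp$, where $h^\perp$ is independent of $(U^\top x,y)$. If $Wx$ is replaced by $h^\perp$, both $\mathbb E[y\phi]$ and $\mathbb E[\Delta\,g'(w_\ell\cdot x)\,U^\top x]$ vanish, because $\mathbb Ey=0$ and $\mathbb E\xi=\mathbb E\,y\xi=0$. Since $g$ and $g'$ are bounded and Lipschitz, both expectations are $O(\sqrt Y)$.

While $Y\le1$, the drifts in rescaled time therefore satisfy, up to $O(1/D)$,
$$
\dot X\le-2\kappa X+C\sqrt Y,\qquad\dot Y\le(C\sqrt X-2\kappa)\,Y, \tag{E.1}
$$
and $\mathsf{pmse}\ge1-C\sqrt Y$. The martingale increments of $X$ and $Y$ have sub-exponential norm $O(1/D)$. On a bounded interval of $\tau$, the martingales thus stay below any fixed constant with probability $1-e^{-\Omega(D)}$.

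Choose $Y_0\le1$ with $C\sqrt{Y_0}\le\min\{\varepsilon,\kappa^3/C^2\}$. As long as $Y\le Y_0$, the first inequality in (E.1) gives $C\sqrt X\le\kappa$ after a bounded time. The second then gives
$$
Y(\tau)\le C'e^{-\kappa\tau}Y(0),
$$
up to an arbitrarily small additive error, for a constant $C'\ge1$.

Take $\delta=Y_0/(2C')$, and take $\tau_0$ with $C'e^{-\kappa\tau_0}\le1/2$. If $Y(0)\le\delta$, then with probability $1-e^{-\Omega(D)}$ we have $Y\le Y_0$ on $[0,\tau_0]$ and $Y(\tau_0)\le\delta$. Initially $Y\to0$ in probability. A union bound over $e^{cD}$ intervals completes the proof. ∎

### E.2 Random features

We prove Proposition 5(a). Let $\mathcal Q=\mathcal N(0,I_D)$, with inner products taken in $L^2(\mathcal Q)$, and put $c_a=e^{-ka^2/2}$. Define
$$
L_U(x)=c_a\prod_j\cosh(a\,u_j\cdot x),\qquad f_U(x)=c_a\prod_j\sinh(a\,u_j\cdot x).
$$
The inputs have density $L_U\ge c_a$ with respect to $\mathcal Q$, and $\mathbb E[y\phi]=\langle f_U,\phi\rangle$. Any $\phi$ with finite error thus lies in $L^2(\mathcal Q)$. If $\mathsf P$ is the orthogonal projection onto $\mathcal V\cap L^2(\mathcal Q)$, then for such $\phi\in\mathcal V$,
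$$
\mathsf{pmse}(\phi)\ge1-2\langle f_U,\phi\rangle+c_a\|\phi\|^2\ge1-\|\mathsf Pf_U\|^2/c_a .
$$

The operator $\mathcal A=\mathbb E_U\,f_U\otimes f_U$ has trace $\|f_U\|^2=\sinh^k(a^2)$ and commutes with the orthogonal group. The function $f_U$ is odd in each of $k$ orthogonal directions. It is therefore orthogonal to any radial function times a polynomial of degree less than $k$.

Every eigenspace of $\mathcal A$ with non-zero eigenvalue thus contains a copy of the spherical harmonics of some degree $j\ge k$. Their dimension is non-decreasing in $j$. At $j=k$ it is at least $\binom Dk$, since multilinear monomials are harmonic. Hence
$$
\|\mathcal A\|\le\sinh^k(a^2)\Big/\binom Dk,\qquad\mathbb E_U\|\mathsf Pf_U\|^2\le P\,\|\mathcal A\|.\qquad∎
$$

### E.3 Kernels

We prove Proposition 5(b). For each $i\le N$, draw $\lceil D^{\delta/2}\rceil$ points from $\mathcal Q$, independently of $U$. Accept each point $x$ with probability
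$$
D^{-\delta/4}L_U(x)\,\mathbf 1\{L_U(x)\le D^{\delta/4}\}.
$$
The first accepted point has the input law conditioned on $L_U\le D^{\delta/4}$.

All moments of $L_U$ are finite and independent of $D$, so the conditioning removes a mass smaller than any power of $1/D$. The probability that no point is accepted is at most $\exp(-D^{\delta/4}/2)$.

With probability $1-o(1)$, the training inputs can therefore be taken from among $N\lceil D^{\delta/2}\rceil=o(D^k)$ points that are independent of $U$. Applying part (a) to the span of the functions $\mathsf K(x,\cdot)$ over all these points gives the result. ∎
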